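\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\opt}{opt}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\W}{\mathsf W}
\newcommand{\f}{\mathsf f}
\newcommand{\x}{\mathbf x}
\newcommand{\G}{\mathcal G}
\newcommand{\dto}{\overset{\mathrm d}{\to}}
\newcommand{\pto}{\overset{\mathrm P}{\to}}

\begin{document}
\title{The limits of dimension invariance in tests for common trends}
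\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance ratio tests of Nielsen, Seo, and Seong are computed from a few estimated directions, and for a fixed process their limits do not involve its dimension. We determine how fast the dimension $p$ of a centered Gaussian time series can grow with the sample size $T$ before this invariance is lost. For serially independent data, the inverse variance ratio test of stationarity has correct asymptotic size, uniformly over variance matrices, if and only if $p=o(T/h)$. Here $h$ is the bandwidth used to select the directions, assumed to be of larger order than the one used to studentize. In an example with $ph/T\to\gamma$, the null limit is multiplied by an explicit factor that is unbounded in $\gamma$. The bandwidth-free test based on $K$ principal components keeps its limit theory when $K^3p=o(T^4)$, provided that the trends are not weak and that the standardized spectral density is well conditioned and regular at the origin, with a stationary block that varies at most quadratically there. This rate is necessary already for a panel of independent MA(1) series, in which the test reports spurious trends once $K^3p/T^4\to\infty$.

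\medskip\noindent\textbf{JEL codes}: C12, C32, C38.

\medskip\noindent\textbf{MSC 2020}: primary 62M10; secondary 60B20, 62H25.

\medskip\noindent\textbf{Keywords}: common trends, high-dimensional data, principal components, random matrices, spurious trends, uniform validity, variance ratio.
\end{abstract}

\section{Introduction}

We study tests for the number of common stochastic trends in a time series whose dimension is large and possibly unknown. Nielsen, Seo, and Seong (2023b), henceforth NSS, propose to project the series on $K$ estimated directions that contain the trends and to compute variance ratio (VR) statistics from the projection. They call the projection a slack extractor. The limits of their statistics are free of the dimension of the series, and the tests are therefore called asymptotically dimension invariant (ADI).

The theory of NSS holds the process fixed as $T\to\infty$. The intended applications include high-dimensional vector series and factor models, where the dimension need not be small relative to $T$. It is natural to hope that a dimension-free limit holds uniformly in the dimension. Our aim is to find out how far this is true. We consider the two tests that make up the procedure recommended by NSS. The inverse VR test takes its directions from a kernel estimate of the long-run variance, with bandwidth $h_P$. The VR(2,1) test takes them from the sample variance. Throughout, the data are Gaussian and contain no deterministic terms, and $p$ is the dimension of the stationary part.

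We obtain three results. First, for serially independent data and bandwidths ordered as NSS recommend, the inverse VR test of stationarity has uniformly correct asymptotic size if and only if $p=o(T/h_P)$. With the recommended $h_P$, the boundary is $T^{2/3}$. On the boundary we find the exact limit in an example: it is the usual limit times a constant $\kappa>1$ determined by the kernel. Second, the limit theory of the VR(2,1) test holds when
\[
K^3p=o(T^4),
\]
uniformly over a class of cointegrated processes with trends that are not weak and with a standardized spectral density that is well conditioned and regular at the origin, its stationary block varying at most quadratically there. The class allows endogeneity and requires no eigenvalue gap. If linear variation is allowed, then $Kp=o(T^2)$ suffices; we do not know whether this last condition is sharp. Third, $K^3p=o(T^4)$ is necessary for a panel of independent MA(1) series with any fixed coefficient in $(0,1)$. When $K^3p/T^4\to\infty$, sequential testing finds stochastic trends in this stationary panel with probability tending to one.

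The two tests thus lose their invariance at very different dimensions, $T^{2/3}$ and $T^4$ when $K$ is fixed. In both cases the extractor, given enough directions to choose from, selects those in which the noise happens to have large low-frequency components. None of this contradicts the fixed-process theorems of NSS. It shows where their extension to growing dimension must stop.

\subsection*{Comparisons with existing work}

First, the tests descend from those of Kwiatkowski et al.\ (1992) and Breitung (2002) through the functional tests of Chang, Kim, and Park (2016) and Nielsen, Seo, and Seong (2023a). All of these papers consider a fixed process. With growing dimension, Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyze likelihood ratio tests when $p$ is proportional to $T$. Zhang, Robinson, and Yao (2019) and Gao and Tsay (2021) give sufficient conditions for eigenanalysis of autocovariances with $p$ at most of order $T^{1/2}$ and $T$, respectively. We are not aware of an earlier necessary and sufficient condition on the dimension for a trend test based on estimated directions.

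Second, the closest positive result is due to L\"auter, Glimm, and Kropf (1998). For iid Gaussian data, scores whose weights depend only on the sample variance have a left-spherical distribution, so that tests based on them are exact in every dimension. Kernel weights and serial correlation each destroy the symmetry behind that result. Our theorems identify the dimension at which each of them starts to matter.

Third, principal components of integrated panels are known to be spurious trigonometric trends (Onatski and Wang, 2021; see also Liu and Wang, 2026). Hamilton, Ma, and Xi (2026) illustrate a finite-sample version for highly persistent stationary series, and sinusoidal components arising from Toeplitz covariances are familiar from Novembre and Stephens (2008). In our example the series are one-dependent and their correlation may be arbitrarily small. What is new is the exact rate at which the effect appears, together with a proof that it does not appear earlier anywhere in our class.

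Fourth, the proofs borrow several ideas. We use Stein's method for eigenfunctions of the Laplacian as in Meckes (2009), and the description of the spectral edge in Silverstein and Choi (1995). Obtaining eigenvector information by perturbing an extreme eigenvalue is standard; see Lu and Li (2020) for weighted sample variances, and Ding (2019) for universality of edge singular vectors. Our bound for the VR(2,1) test is an information inequality along rotations, related to the equivariant Cram\'er--Rao inequality of Wahl (2021). The matching example uses relative perturbation bounds in the spirit of Jirak and Wahl (2020).

Section~\ref{sec:setup} defines the tests. Section~\ref{sec:main} states the main results, Section~\ref{sec:seq} applies them to sequential testing, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:A} collects notation and known results, and Appendix~\ref{app:B} contains the proofs.

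\section{Time series of growing dimension and the ADI tests}
\label{sec:setup}

For each $T$ we observe $X_1,\ldots,X_T$ from a process whose law may depend on $T$. It takes values in a subspace of a Hilbert space. This subspace is the orthogonal sum of a nonstationary part of fixed dimension $d\geq0$ and a stationary part of dimension $p=p_T\geq1$. The statistics do not depend on the choice of orthonormal basis, so we identify the subspace with $\R^{d+p}$. Let $X$ be the $T\times(d+p)$ matrix with rows $X_t'$, and define the $T\times T$ matrices
\[
V=T^{-1}\big(1_{\{s\leq t\}}\big)_{t,s},\qquad \W_i=\big(k_i((t-s)/h_i)\big)_{t,s},\quad i\in\{P,R\},
\]
where $k_i$ is a kernel and $h_i$ a bandwidth. Thus $V$ forms scaled partial sums and $T^{-1}X'\W_iX$ is a sample long-run variance. We write $B_q$ for a $q$-dimensional standard Brownian motion, $\bar B_q(r)=\int_0^rB_q$, and $\int$ for integration over $[0,1]$ when the integrand is Brownian.

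\emph{The inverse VR test.} Let the columns of $\widehat F$ be the $K$ leading eigenvectors of $X'\W_PX$, let $y=X\widehat F$, and put
\begin{equation}\label{eq:Xi}
\Xi_T=(T^{-1}y'\W_Ry)^{-1}\,y'V'Vy .
\end{equation}
The test rejects $d=0$ in favor of $d\geq1$ when the trace, or the largest eigenvalue, of $\Xi_T$ exceeds the $1-\alpha$ quantile of the same functional of $\int B_KB_K'$. This is the test in Corollary~3.3 of NSS with $d_L=2$, $h_L=0$, and the extractor of their Theorem~3.4.

\emph{The VR(2,1) test.} Let the columns of $\widehat F$ be the $K$ leading eigenvectors of $X'X$, let $y=X\widehat F$, and let $\mu_1\leq\cdots\leq\mu_K$ be the eigenvalues of $(y'V'Vy)^{-1}y'y$. For a fixed process and fixed $K\geq d$, Theorem~3.1 of NSS gives
\begin{equation}\label{eq:limit}
(\mu_1,\ldots,\mu_d)\dto\text{ordered eigenvalues of }\Big(\int\bar B_d\bar B_d'\Big)^{-1}\int B_dB_d',\qquad \mu_{d+1}\pto\infty .
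\end{equation}
The first statement is void if $d=0$, and we set $\mu_{d+1}=\infty$ if $K=d$. The test rejects $d=d_0$ in favor of $d<d_0$ when $\sum_{j\leq d_0}\mu_j$, or $\mu_{d_0}$, exceeds the $1-\alpha$ quantile of its limit in \eqref{eq:limit} with $d=d_0$.

\begin{remark}\label{rem:lauter}
Both statistics depend on $y$ only through its column space. Suppose that the $X_t$ are iid centered Gaussian and that $\widehat F$ is a function of $X'X$. For orthogonal $O$, the map $X\mapsto OX$ preserves both $X'X$ and the law of $X$. The column space of $y$ is then uniformly distributed, whatever $p$ and the variance may be. This is the argument of L\"auter et al.\ (1998), and it gives a case in which dimension invariance is exact.
\end{remark}

\section{Dimension limits of the ADI variance ratio tests}
\label{sec:main}

NSS assume a gap after the last population eigenvalue that the extractor retains. To show that such a gap does not prevent the failures below, our examples use the matrix
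\[
D_\ell=\diag(\ell I_K,\,I_{p-K}),\qquad \ell\geq1 .
\]
The statistics are scale invariant, so the examples can be rescaled to have $\E\|X_t\|^2=1$.

\subsection{Inverse VR tests}

\begin{assumption}\label{as:kernel}
(i) $K$ is fixed and $K\leq p$. (ii) $k_P$ and $k_R$ are continuous even functions with values in $[-1,1]$, equal to one at zero and to zero outside $(-1,1)$, and $k_P\geq0$. (iii) $h_P/T\to0$ and $1\leq h_R=o(h_P)$.
\end{assumption}

The choices of NSS, namely the Tukey--Hanning kernel with $h_P=[T^{1/3}]$ and $h_R=[T^{1/5}]$, satisfy Assumption~\ref{as:kernel}. Let
\[
a_1=\int_{-1}^1k_P(u)\,du,\qquad a_2=\int_{-1}^1k_P(u)^2du,\qquad \mathcal K(x)=\frac1{a_1}\int_{-1}^1k_P(u)\cos(ux)\,du .
\]
For $\gamma>0$, define $s_\gamma\in(0,1)$ and $\kappa(\gamma)$ by
\begin{equation}\label{eq:kappa}
\frac1{2\pi}\int_{\R}\Big(\frac{s_\gamma\mathcal K(x)}{1-s_\gamma\mathcal K(x)}\Big)^2dx=\gamma,\qquad \kappa(\gamma)=\frac1{(1-s_\gamma)^2}.
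\end{equation}
The integral is continuous and strictly increasing in $s_\gamma$. It vanishes at zero and diverges at one, because $1-x^2/2\leq\mathcal K(x)\leq1$. Hence $s_\gamma$ exists and is unique. Bounding the denominator below by $1-s_\gamma$ and using Plancherel's identity gives
\begin{equation}\label{eq:kappalow}
\kappa(\gamma)\geq\big(1+a_1\sqrt{\gamma/a_2}\big)^2 .
\end{equation}

\begin{theorem}\label{thm:inv}
Suppose that Assumption~\ref{as:kernel} holds and that $X_1,\ldots,X_T$ are iid $N(0,\Sigma_T)$ in $\R^p$, with $\Sigma_T$ nonsingular.
\begin{enumerate}
\item[(i)] If $ph_P/T\to0$, then for every sequence $\Sigma_T$ the eigenvalues of $\Xi_T$ converge jointly in distribution to those of $\int B_KB_K'$.
\item[(ii)] If $ph_P/T\to\gamma\in(0,\infty)$ and $\Sigma_T=D_\ell$ for a fixed $\ell$ with $1\leq\ell\leq1+a_1\gamma/(1+\sqrt{a_2\gamma})$, then they converge jointly in distribution to those of $\kappa(\gamma)\int B_KB_K'$.
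\end{enumerate}
\end{theorem}

Let $\mathrm{Size}_T(p)$ be the supremum of the rejection probability of the level-$\alpha$ inverse VR test over iid centered Gaussian data with nonsingular variance and dimension between $K$ and $p$.

\begin{corollary}\label{cor:inv}
Under Assumption~\ref{as:kernel}, and for $\alpha\in(0,1)$, $\mathrm{Size}_T(p)\to\alpha$ if and only if $ph_P/T\to0$. If $ph_P/T\to\infty$, then $\mathrm{Size}_T(p)\to1$. The last statement remains true if the ratio of the $K$th to the $(K+1)$th largest eigenvalue of the variance is required to exceed any given constant.
\end{corollary}

\begin{remark}
For the Tukey--Hanning kernel, $a_1=1$ and $a_2=3/4$. By \eqref{eq:kappalow}, the limit is at least doubled when $\gamma\geq0.13$ and at least quadrupled when $\gamma\geq3/4$. To indicate the scale, $T=500$ and $h_P=8$ give $ph_P/T=0.8$ at $p=50$. The distortion arises although $p/T\to0$ and although $T^{-1}X'\W_RX$ is consistent in operator norm. By Remark~\ref{rem:lauter}, it disappears for these data if the directions are taken from $X'X$. It is therefore a cost of the long-run variance extractor, to be weighed against the weaker rank conditions for which NSS introduced that extractor.
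\end{remark}

\subsection{Tests based on VR(2,1)}

We now allow stochastic trends, serial correlation, and a rank $K=K_T$ that may grow. Spectral densities are normalized so that standard white noise has density $I$.

\begin{assumption}\label{as:dgp}
There are $M\geq1$ and $\beta\in\{1,2\}$, not depending on $T$, such that
\[
X_t=\Big(A_N\sum_{s=1}^t\eta_s,\ A_Sz_t\Big)\in\R^d\times\R^p ,
\]
where $A_N$ and $A_S$ are nonsingular and $(\eta_t,z_t)$ is a centered stationary Gaussian process with spectral density $\f$. For $|\omega|\leq\pi$: (i) $M^{-1}I\leq\f(\omega)\leq MI$; (ii) $\|\f_{\eta\eta}(\omega)-I\|\leq M|\omega|$ and $\|\f_{zz}(\omega)-I\|\leq M|\omega|^\beta$. Finally, (iii) $\|A_N^{-1}\|\,\|A_S\|_{\HS}\leq M$ if $d\geq1$.
\end{assumption}

The long-run variances of the differenced trends and of the stationary part are $A_NA_N'$ and $A_SA_S'$. Part (iii) says that the trends are not weak relative to the total long-run variance of the stationary part. The eigenvalues of $A_SA_S'$ are otherwise arbitrary, and $\eta_t$ and $z_t$ may be correlated at all lags. If $\Gamma_j$ denotes the autocovariances of $z_t$, normalized so that $\sum_j\Gamma_j=I$, then a uniform bound on $\sum_j|j|\|\Gamma_j\|$ gives $\beta=1$. A uniform bound on $\sum_jj^2\|\Gamma_j\|$ gives $\beta=2$ when $\sum_jj\Gamma_j=0$, as is the case when $z_t$ is time reversible.

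\begin{theorem}\label{thm:vr}
Suppose that Assumption~\ref{as:dgp} holds and that $\max\{d,1\}\leq K\leq d+p$. If
\[
K^{2\beta-1}p/T^{2\beta}\to0,
\]
then \eqref{eq:limit} holds.
\end{theorem}

Since the theorem covers every sequence of laws in the class, the convergence is uniform over the class. To see that the rate for $\beta=2$ cannot be improved, fix $\theta\in(0,1)$ and $\ell\geq1$ and consider
\begin{equation}\label{eq:ma}
X_t=p^{-1/2}D_\ell^{1/2}z_t,\qquad z_t=\frac{\epsilon_t+\theta\epsilon_{t-1}}{1+\theta},\qquad \epsilon_t\text{ iid }N(0,I_p).
\end{equation}
This satisfies Assumption~\ref{as:dgp} with $d=0$, $\beta=2$, and $M=(1+\theta)^2/(1-\theta)^2$. For this process, \eqref{eq:limit} asserts that $\mu_1\pto\infty$.

\begin{theorem}\label{thm:ma}
Suppose that $X_t$ is given by \eqref{eq:ma} and that $1\leq K\leq\min\{p,T\}$.
\begin{enumerate}
\item[(i)] If $\ell=1$ and $\liminf K^3p/T^4>0$, then $\liminf\PP(\mu_1\leq C)>0$ for some $C<\infty$.
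\item[(ii)] If $K^3p/T^4\to\infty$ and $K$ is fixed, then $\mu_1^{-1},\ldots,\mu_K^{-1}$ converge in probability to the eigenvalues of the $K\times K$ matrix with entries $(2+1_{\{i=j\}})/(\pi^2ij)$.
\item[(iii)] If $K^3p/T^4\to\infty$ and $K\to\infty$, then $\mu_j\pto(j-\tfrac12)^2\pi^2$ for every fixed $j$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:vr}
For the process \eqref{eq:ma} with $\ell=1$ and $1\leq K\leq\min\{p,T\}$, \eqref{eq:limit} holds if and only if $K^3p/T^4\to0$.
\end{corollary}

\begin{remark}
The exponents can be understood as follows. In \eqref{eq:ma}, the eigenvectors of $\E XX'$ are sine waves, and the eigenvalues of the first $m$ of them differ by order $(m/T)^2$. On the span of these waves the sampling error of $XX'$ has order $(m/p)^{1/2}$. The two quantities balance at $m=(T^4/p)^{1/3}$, so for $p\geq T$ the leading principal components spread over about that many waves. If $K$ is of smaller order, each wave receives little weight. If $K$ is of larger order, the extractor captures the slowest waves entirely.
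\end{remark}

\section{Consequences for determination of the number of trends}
\label{sec:seq}

NSS estimate $d$ by sequential testing. Their bottom-up estimate is zero exactly when the inverse VR test does not reject stationarity. By Corollary~\ref{cor:inv}, once $ph_P/T\to\infty$ there are Gaussian white noise processes of dimension at most $p$ for which it is positive with probability tending to one.

Their top-down estimate $\widehat d$ applies the VR(2,1) test for $d_0=d_{\max},\ldots,1$. It returns the first value that is not rejected, or zero if all are rejected. We take $d_{\max}\geq\max\{d,1\}$ fixed and use the same $K\geq d_{\max}$ at each step.

\begin{corollary}\label{cor:td}
(i) Under the conditions of Theorem~\ref{thm:vr}, $\PP(\widehat d=d)\to1-\alpha$ if $d\geq1$, and $\PP(\widehat d=0)\to1$ if $d=0$. (ii) In the setting of Theorem~\ref{thm:ma}, where $d=0$, let $K^3p/T^4\to\infty$ and $0<\alpha\leq1/2$. Then $\PP(\widehat d=0)\to0$. If also $K\to\infty$, then $\PP(\widehat d=d_{\max})\to1$.
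\end{corollary}

\section{Conclusion}
\label{sec:conc}

We have located the dimensions at which two ADI tests cease to be dimension invariant for centered Gaussian data. For the inverse VR test of stationarity under serial independence and Assumption~\ref{as:kernel}, the boundary is $p\asymp T/h_P$. For the VR(2,1) test under Assumption~\ref{as:dgp} with $\beta=2$, it is $K^3p\asymp T^4$. The distance between the two gives a theoretical reason for the preference of NSS for the VR(2,1) test, and it suggests caution in using the inverse test on large panels. We have not treated non-Gaussian data, deterministic terms, or the inverse test under nulls with $d\geq1$. For $\beta=1$ and fixed $K$, our results place the boundary between $T^2$ and $T^4$ without determining it.

\appendix
\section{Notation and known results}
\label{app:A}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$ for the $j$th largest eigenvalue and singular value. Positive constants $c,C$ do not depend on $T$ and may change between occurrences. Eigenvectors and bases are chosen measurably. Note that $\|V\|\leq\|V\|_{\HS}\leq1$. If $Q$ is the orthogonal projection on the column space of $y$ in the VR(2,1) problem, then $Q$ is the projection on the $K$ leading eigenvectors of $XX'$, and
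\begin{equation}\label{eq:sv}
\mu_j=\sigma_j(VQ)^{-2}.
\end{equation}

For $x\in\R^T$ let $\hat x(\omega)=\sum_tx_te^{-it\omega}$. A Toeplitz matrix $H$ with symbol $g$ satisfies $x'Hx=(2\pi)^{-1}\int_{-\pi}^\pi g|\hat x|^2$. Let $\mathcal L$ be the Toeplitz matrix with symbol $2-2\cos\omega$. Its eigenvectors are
\[
e_j(t)=\sqrt{2/(T+1)}\,\sin(\pi jt/(T+1)),\qquad j=1,\ldots,T,
\]
and the eigenvalue of $e_j$ is $4\sin^2(\pi j/(2T+2))\in[(j/T)^2,(\pi j/T)^2]$.

We use the following known results.

\medskip\noindent(F1) If the $Z_j$ are iid $N(0,I_p)$ and the $b_j$ are real constants, then
\[
\E\Big\|\sum_jb_j(Z_jZ_j'-I)\Big\|\leq C\Big\{\Big(p\sum_jb_j^2\Big)^{1/2}+p\max_j|b_j|\Big\}.
\]
This is Bernstein's inequality combined with a net of the sphere (Vershynin, 2018, Theorem~2.8.2 and Section~4.4).

\medskip\noindent(F2) If $\xi_1,\ldots,\xi_N$ are iid $N(0,\Sigma)$, then (Koltchinskii and Lounici, 2017, Theorem~4)
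\[
\E\Big\|N^{-1}\sum_i\xi_i\xi_i'-\Sigma\Big\|\leq C\big\{(\|\Sigma\|\tr\Sigma/N)^{1/2}+\tr\Sigma/N\big\}.
\]

\medskip\noindent(F3) Let the matrix $G$ and the vectors $g,\xi$ have independent standard normal entries. Let $\phi$ and $a$ range over compact sets, let $\psi$ be continuous, and let $\opt$ be either $\max$ or $\min$. Then
\[
\PP\Big(\max_\phi\opt_a\{a'G\phi+\psi(\phi,a)\}>x\Big)\leq2\PP\Big(\max_\phi\opt_a\{|a|g'\phi+|\phi|a'\xi+\psi(\phi,a)\}\geq x\Big).
\]
These are the comparison inequalities of Slepian and of Gordon (1985); for this form of the latter, see Thrampoulidis, Oymak, and Hassibi (2015, Theorem~3).

\medskip\noindent(F4) Let the $Z_j$ be iid $N(0,I_p)$, let $p/n\to\gamma\in(0,\infty)$, and let $w_j$ be uniformly bounded real constants such that $n^{-1}\sum_j\delta_{w_j}$ converges weakly to a finite nonzero measure $\nu_0$. Then the empirical spectral distribution of $n^{-1}\sum_jw_jZ_jZ_j'$ converges in probability to a compactly supported law $\rho$, and $s(z)=\gamma\int(z-\lambda)^{-1}\rho(d\lambda)$ satisfies
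\[
z=\frac\gamma{s(z)}+\int\frac w{1-s(z)w}\,\nu_0(dw)
\]
for nonreal $z$ (Silverstein and Bai, 1995, Theorem~1.1).

\medskip\noindent(F5) With the Hilbert--Schmidt metric, $SO(m)$ has Ricci curvature $(m-2)/4$ (Anderson, Guionnet, and Zeitouni, 2010, Appendix~F). If $\mathrm{Ric}+\mathrm{Hess}\,\mathcal V\geq r>0$, then the probability measure with density proportional to $e^{-\mathcal V}$ satisfies $\mathrm{Var}(g)\leq r^{-1}\E|\mathrm{grad}\,g|^2$ for smooth $g$. This is the Bakry--\'Emery criterion (Bakry, Gentil, and Ledoux, 2014, Proposition~4.8.1).

\section{Proofs of theorems}
\label{app:B}

We begin with three lemmas. The first describes the low-frequency eigenvectors of a Toeplitz matrix.

\begin{lemma}\label{lem:toep}
Let $H$ be a $T\times T$ Toeplitz matrix with an even symbol such that $c_1\min\{1,h^2\omega^2\}\leq g(\omega)\leq c_2h^2\omega^2$ on $[-\pi,\pi]$, where $h\geq1$. Let $\varrho_1\leq\varrho_2\leq\cdots$ be its eigenvalues, $v_j$ its eigenvectors, and $n=T/h$. Then, for $1\leq j\leq n$ and with constants depending only on $c_1,c_2$,
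\[
c(j/n)^2\leq\varrho_j\leq C(j/n)^2,\qquad\sum_{i>j}|Vv_i|^2\leq C/j .
\]
\end{lemma}

\begin{proof}
Comparing symbols gives $H\leq Ch^2\mathcal L$, and the upper bound on $\varrho_j$ follows. Let $\omega_0=\pi j/(2T)$, so that $g\geq c_1(j/n)^2$ outside $[-\omega_0,\omega_0]$. If $\varrho_j<c_1(j/n)^2/2$, then $(2\pi)^{-1}\int_{-\omega_0}^{\omega_0}|\hat v_i|^2>1/2$ for each $i\leq j$. But $\sum_i|\hat v_i(\omega)|^2=T$, so these $j$ integrals sum to at most $T\omega_0/\pi=j/2$. This contradiction proves the lower bound.

Let $\iota_t$ be the indicator vector of $\{1,\ldots,t\}$. Summing sines gives $(\iota_t'e_i)^2\leq CT/i^2$. Hence the projection $x$ of $\iota_t$ on $e_1,\ldots,e_j$ satisfies $|\iota_t-x|^2\leq CT/j$ and $x'\mathcal Lx\leq Cj/T$. It follows that
\[
\sum_{i>j}(\iota_t'v_i)^2\leq2|\iota_t-x|^2+2x'Hx/\varrho_j\leq CT/j .
\]
The rows of $V$ are $\iota_t'/T$, so summing over $t$ completes the proof.
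\end{proof}

The second lemma shows that a few rows of a Gaussian matrix remain nearly Gaussian in directions chosen after seeing its cross-product matrix, provided that the row variances are nearly equal.

\begin{lemma}\label{lem:clt}
Let $m\geq8$ be even, and let $\x$ be an $m\times p$ matrix with independent rows $x_j'$, where $x_j\sim N(0,w_jI_p)$ and $1\leq1/w_j\leq1+\varepsilon$. Let $\G$ be generated by $\x'\x$ and a random element independent of $\x$. Let $N$ be a $\G$-measurable $m\times p$ matrix with $\|N\|_{\HS}\leq1$ that vanishes outside a fixed set of $J$ rows. Put
\[
\zeta=\tr(N'\x),\qquad v=\|\x N'\|_{\HS}^2/m,\qquad L=\|\x\|^2/m .
\]
On the event $\{\varepsilon L\leq1/16\}$ we have, with an absolute constant $C$,
\begin{gather*}
\E[\zeta^2\mid\G]\leq C(v+\varepsilon^2L^3),\\
\Big|\E[e^{it\zeta}\mid\G]-\exp\Big(-\frac{mvt^2}{2(m-1)}\Big)\Big|\leq C(1+t^2)\Big(\frac{JL}m+\varepsilon L^{3/2}\Big).
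\end{gather*}
\end{lemma}

\begin{proof}
We condition on $\G$, which fixes $N$, $v$, and $L$. Let $\Theta=\diag(1/w_j-1)$, so that $0\leq\Theta\leq\varepsilon I$, and let $\mathcal V(\x)=\tr(\x'\Theta\x)/2$. Conditionally, $\x$ is distributed as $O\x_0$, where $\x_0$ is fixed and $O\in O(m)$ has density proportional to $e^{-\mathcal V(O\x_0)}$ with respect to Haar measure. For antisymmetric $\Omega$, the second derivative of $u\mapsto\mathcal V(e^{u\Omega}\x)$ at zero is
\[
\tr(\x'\Omega'\Theta\Omega\x)+\tr(\x'\Theta\Omega^2\x)\geq-\varepsilon Lm\|\Omega\|_{\HS}^2 .
\]
Thus (F5) applies with $r=m/8$ on each of the two components of $O(m)$. Since $m$ is even, the map $O\mapsto-O$ preserves each component and the density. An odd function $g$ of $\x$ therefore has mean zero on each component. Its gradient on the group has norm at most $\|\x\|\|\nabla g\|_{\HS}$, where $\nabla$ is the Euclidean gradient. Consequently,
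\begin{equation}\label{eq:poinc}
\E g^2\leq8L\,\E\|\nabla g\|_{\HS}^2\qquad\text{for smooth odd }g .
\end{equation}

On the group, the linear function $\zeta$ has gradient $(N\x'-\x N')/2$ and Laplacian $-(m-1)\zeta/2$. Integrate the Laplacian of $\varphi(\zeta)$ by parts against $e^{-\mathcal V}$ and multiply by $2/m$. This gives
\begin{equation}\label{eq:stein}
\E\big[(v-r_1)\varphi''(\zeta)-\{(1-1/m)\zeta+r_2\}\varphi'(\zeta)\big]=0,
\end{equation}
where
\[
r_1=\tr\{(N\x')^2\}/m,\qquad r_2=\tr\{\x'\Theta(N\x'-\x N')\x\}/m .
\]
We have $|r_1|\leq v$. Also $|r_1|\leq m^{-1}\sum_{i,l}(N_i'x_l)^2$, where $N_i'$ is the $i$th row of $N$ and $i,l$ range over the $J$ given rows, so \eqref{eq:poinc} yields $\E|r_1|\leq8JL/m$. The function $r_2$ is a homogeneous cubic with $\|\nabla r_2\|_{\HS}\leq6\varepsilon L$, so \eqref{eq:poinc} yields $\E r_2^2\leq C\varepsilon^2L^3$.

Taking $\varphi(\zeta)=\zeta^2/2$ in \eqref{eq:stein} and using the Cauchy--Schwarz inequality proves the first claim. Taking $\varphi'(\zeta)=e^{it\zeta}$ shows that $\chi(t)=\E e^{it\zeta}$ satisfies
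\[
|(1-1/m)\chi'(t)+tv\chi(t)|\leq C(|t|JL/m+\varepsilon L^{3/2}).
\]
Integrating this linear differential inequality from $\chi(0)=1$ proves the second.
\end{proof}

The third lemma says that principal components load more heavily, on average, on rows with larger variance.

\begin{lemma}\label{lem:mono}
Let $Z$ be a $T\times p$ standard Gaussian matrix and $D(\tau)=\diag(e^{\tau_j/2})$. Let $Q(\tau)$ be the projection on the $K\leq\min\{p,T\}$ leading left singular vectors of $D(\tau)Z$. If $\tau_i>\tau_j$, then $\E Q_{ii}(\tau)\geq\E Q_{jj}(\tau)$.
\end{lemma}

\begin{proof}
Let $\Phi(\tau)=\sum_{k\leq K}\log\sigma_k(D(\tau)Z)^2$. The product of the $K$ largest singular values is the norm of the $K$th exterior power. Hence
\[
\Phi(\tau)=\sup_{|a|=1}\log\sum_{|\mathcal I|=K}\exp\Big(\sum_{l\in\mathcal I}\tau_l\Big)\big\{(\wedge^KZ)a\big\}_{\mathcal I}^2 ,
\]
which is convex in $\tau$. At a given $\tau$ the nonzero singular values are almost surely simple, and first-order perturbation gives $\partial\Phi/\partial\tau_l=Q_{ll}(\tau)$. Let $\tilde\tau$ be $\tau$ with entries $i$ and $j$ interchanged. Gradients of convex functions are monotone, so
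\[
Q_{ii}(\tau)-Q_{jj}(\tau)\geq Q_{ii}(\tilde\tau)-Q_{jj}(\tilde\tau).
\]
The two sides have opposite expectations, because the rows of $Z$ are exchangeable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inv}}

Write $h=h_P$ and $n=T/h$. Let $\kappa=1$ in part (i) and $\kappa=\kappa(\gamma)$ in part (ii).

\medskip\noindent\emph{Step 1: Diagonalizing the kernel.}
Let $c_h=\sum_sk_P(s/h)\sim a_1h$ and $\W=\W_P/c_h$. Let $w_1\geq\cdots\geq w_T$ be the eigenvalues of $\W$ and $v_j$ its eigenvectors. Since $k_P\geq0$, we have $|w_j|\leq1$. The symbol of $I-\W$ is
\[
g(\omega)=c_h^{-1}\sum_sk_P(s/h)(1-\cos s\omega)\leq h^2\omega^2/2 .
\]
For integers $q\geq1$ and $|\omega|\leq\pi$ we have $q^{-1}\sum_{s=1}^q(1-\cos s\omega)\geq c\min\{1,q^2\omega^2\}$. Indeed, if $q|\omega|\leq\pi$ this follows from $1-\cos x\geq2x^2/\pi^2$, and otherwise from $\sum_{s=1}^q\cos s\omega\leq\pi/(2|\omega|)$. As $k_P\geq1/2$ near zero, we obtain $g(\omega)\geq c\min\{1,h^2\omega^2\}$. Lemma~\ref{lem:toep} now gives
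\begin{equation}\label{eq:w}
1-w_j\leq C(j/n)^2,\qquad\sum_{i>j}|Vv_i|^2\leq C/j,\qquad j\leq n .
\end{equation}

Write $X=Z\Sigma_T^{1/2}$ with $Z$ standard Gaussian, and let $Z_j=Z'v_j$. The $Z_j$ are iid $N(0,I_p)$. In part (i), let the columns of $F$ be an orthonormal basis of $\ran(\Sigma_T^{1/2}\widehat F)$. In part (ii), let $F=D_\ell^{1/2}\widehat F$. In both cases $\|F\|$ is bounded, $F$ is a function of $\sum_jw_jZ_jZ_j'$, and the eigenvalues of \eqref{eq:Xi} may be computed from
\[
y=ZF=\sum_jv_jy_j',\qquad y_j=F'Z_j .
\]

\medskip\noindent\emph{Step 2: Reduction to four conditions.}
Suppose that, for some even $m=m_T$,
\begin{align*}
&\text{(a) }F'F\pto I_K, &&\text{(b) }m^{-1}\textstyle\sum_{j\leq m}y_jy_j'\pto\kappa I_K,\\
&\text{(c) }\Big(\frac mn\Big)^2\Big(1+\frac pm\Big)^{3/2}+\frac1m\Big(1+\frac pm\Big)\to0, &&\text{(d) }\max_{j>m}\E|y_j|^2=o(m).
\end{align*}
We show that the conclusion follows. The eigenvalues $b_j$ of $\W_R/T$ sum to one, and both $\sum_jb_j^2$ and $\max_j|b_j|$ are at most $(2h_R+1)/T$. Since $ph_R/T\to0$, (F1) and (a) give $T^{-1}y'\W_Ry\pto I_K$.

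Apply Lemma~\ref{lem:clt} to $x_j=w_j^{1/2}Z_j$, $j\leq m$, with $\G$ generated by $\x'\x$ and $\{Z_j\}_{j>m}$. Then $F$ is $\G$-measurable, $\varepsilon\leq C(m/n)^2$ by \eqref{eq:w}, and $L=O_{\PP}(1+p/m)$. By (c), the quantities $\varepsilon L$, $\varepsilon L^{3/2}$, and $L/m$ tend to zero in probability. By (b), $R=F'\x'\x F/m\pto\kappa I_K$. Fix $J$ and $\alpha_1,\ldots,\alpha_J\in\R^K$, and let $N$ be a fixed multiple of the matrix whose first $J$ rows are $\alpha_i'F'$ and whose other rows vanish. The lemma and the Cram\'er--Wold device give
\begin{equation}\label{eq:fdd}
(y_1',\ldots,y_J')'\dto N(0,\kappa I_{JK}).
\end{equation}

Let $\mathcal E=\{\varepsilon L\leq1/16,\ \varepsilon^2L^3\leq1,\ \|R\|\leq2\kappa\}\in\G$, so that $\PP(\mathcal E)\to1$. The lemma, applied to matrices $N$ with one nonzero row, gives $\E[1_{\mathcal E}|y_j|^2]\leq C$ for all $j\leq m$. Changing the sign of one $Z_j$ changes neither $F$ nor $\mathcal E$, so $\E[1_{\mathcal E}y_i'y_j]=0$ for $i\neq j$. By \eqref{eq:w} and (d),
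\begin{equation}\label{eq:tail}
\E\Big[1_{\mathcal E}\Big\|\sum_{j>J}Vv_jy_j'\Big\|_{\HS}^2\Big]=\sum_{j>J}|Vv_j|^2\,\E[1_{\mathcal E}|y_j|^2]\leq\frac CJ+o(1).
\end{equation}
Both \eqref{eq:fdd} and the bound in \eqref{eq:tail} also hold for a $T\times K$ matrix $y^\circ$ with iid $N(0,\kappa)$ entries. The coefficients $v_i'V'Vv_j$ are bounded and nonrandom. Letting $T\to\infty$ and then $J\to\infty$, we conclude that $y'V'Vy$ has the same limit in distribution as $y^{\circ\prime}V'Vy^\circ$. By Donsker's theorem, that limit is $\kappa\int B_KB_K'$.

\medskip\noindent\emph{Step 3: Part (i).}
Take $m\sim(pn)^{1/2}$, so that $p/m\to0$ and $m/n\to0$. Conditions (a) and (c) are immediate. Condition (b) follows from (F1), and (d) from $\E|y_j|^2\leq\E|Z_j|^2=p$.

\medskip\noindent\emph{Step 4: A lower bound on the leading eigenvalues.}
From now on $p/n\to\gamma$. The columns of $\widehat F$ are the leading eigenvectors of $\Lambda=D_\ell^{1/2}(\sum_jw_jZ_jZ_j')D_\ell^{1/2}$.

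Let $\nu$ be the image of $dx/(2\pi)$ under $\mathcal K$. It has no atoms, since $\mathcal K$ is analytic and nonconstant, and $\int w^2d\nu=a_2/a_1^2$. We have $n^{-1}\tr\W\to1/a_1$. For $r\geq2$, Riemann sums and Fourier inversion give $n^{-1}\tr\W^r\to a_1^{-r}k_P^{*r}(0)=\int w^rd\nu$, where $*r$ denotes the $r$-fold convolution. Hence $n^{-1}\sum_jw_j^2\delta_{w_j}$ converges weakly to $w^2\nu(dw)$, and for $s\in(0,1)$,
\begin{equation}\label{eq:I}
\frac1n\sum_j\frac{w_j}{1-sw_j}\to\mathcal J(s):=\frac1{a_1}+\int\frac{sw^2}{1-sw}\,\nu(dw).
\end{equation}
Put $\Psi(s)=\gamma/s+\mathcal J(s)$. The function $s^2\Psi'(s)=-\gamma+\int\{sw/(1-sw)\}^2d\nu$ is increasing, so $\Psi$ is minimized on $(0,1)$ at $s_\gamma$. We claim that
\begin{equation}\label{eq:edgelow}
\lambda_K(\Lambda)/n\geq\Psi(s_\gamma)-o_{\PP}(1).
\end{equation}

By interlacing we may delete the first $K$ coordinates, so assume $\ell=1$. Fix $\tau\in(0,1)$ and apply (F4) to the weights with $|w_j|>\tau$. Let $x_+$ be the right endpoint of the support of the limit law, and let
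\[
\Psi_\tau(s)=\frac\gamma s+\int_{|w|>\tau}\frac w{1-sw}\,\nu(dw).
\]
Like $\Psi$, this function has a critical point in $(0,1)$. On $(x_+,\infty)$ the transform $s(x)$ is smooth and positive, and it decreases to zero. Wherever $s(x)<1$, continuity gives $\Psi_\tau(s(x))=x$ and hence $\Psi_\tau'(s(x))s'(x)=1$. Therefore $s(x)$ never reaches the critical point, the identity holds for all $x>x_+$, and $x_+\geq\min_{(0,1)}\Psi_\tau$. Convergence of the spectral distribution implies
\[
n^{-1}\lambda_K\Big(\sum_{|w_j|>\tau}w_jZ_jZ_j'\Big)\geq\min_{(0,1)}\Psi_\tau-o_{\PP}(1).
\]
By (F1), $n^{-1}\sum_{|w_j|\leq\tau}w_jZ_jZ_j'$ equals $c_\tau I$, with $c_\tau=1/a_1-\int_{|w|>\tau}w\,d\nu$, up to an error whose expected norm tends to zero as $T\to\infty$ and then $\tau\to0$. Finally, $|\Psi_\tau+c_\tau-\Psi|\leq(1-\tau)^{-1}\int_{|w|\leq\tau}w^2d\nu$ on $(0,1)$. Letting $\tau\to0$ proves \eqref{eq:edgelow}.

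\medskip\noindent\emph{Step 5: An upper bound for general weights.}
Let $u_j$ be uniformly bounded constants with $\sum_ju_j^2=O(n)$, and let $s>0$ be fixed with $su_j$ bounded above by a constant less than one. For a unit vector $f$, put $\phi=D_\ell^{1/2}f$ and $b(f)=\sum_{i\leq K}f_i^2$. We claim that, uniformly in $f$,
\begin{equation}\label{eq:edgeup}
\frac1n\sum_ju_j(Z_j'\phi)^2\leq\{1-b(f)\}\frac\gamma s+\{1+(\ell-1)b(f)\}\frac1n\sum_j\frac{u_j}{1-su_j}+o_{\PP}(1).
\end{equation}
Let $U_+$ and $U_-$ be the diagonal matrices of positive and negative weights, and let $Z_+$ and $Z_-$ have the corresponding rows $Z_j'$. Then
\[
\sum_ju_j(Z_j'\phi)^2=\max_a\{2a'Z_+\phi-a'U_+^{-1}a\}+\min_{\tilde a}\{2\tilde a'Z_-\phi-\tilde a'U_-^{-1}\tilde a\}.
\]
Apply (F3) first to $Z_+$ and then to $Z_-$. Each time we condition on the other random variables and absorb all remaining terms, including the nonrandom right-hand side of \eqref{eq:edgeup}, into $\psi$. We restrict $a$ and $\tilde a$ to balls whose radii tend to infinity for fixed $T$. At the cost of a factor four in upper tail probabilities, this replaces $a'Z_+\phi$ by $|a|g'\phi+|\phi|a'\xi_+$ and $\tilde a'Z_-\phi$ by $|\tilde a|\tilde g'\phi+|\phi|\tilde a'\xi_-$, with independent standard Gaussian vectors $g,\tilde g,\xi_+,\xi_-$. Now use $2|a|g'\phi\leq s|a|^2+(g'\phi)^2/s$, and likewise for $\tilde a$. Optimizing the two resulting quadratics gives the upper bound
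\[
\frac{(g'\phi)^2+(\tilde g'\phi)^2}s+|\phi|^2\sum_j\frac{u_j\xi_j^2}{1-su_j},
\]
where the $\xi_j$ are the entries of $\xi_+$ and $\xi_-$. The numerator of the first term is at most $\{1-b(f)\}p+o_{\PP}(p)$, uniformly in $f$. The sum has variance $O(n)$, and $|\phi|^2=1+(\ell-1)b(f)$. This proves \eqref{eq:edgeup}.

\medskip\noindent\emph{Step 6: Part (ii).}
Write $s=s_\gamma$. In what follows $f$ ranges over the unit vectors in $\ran\widehat F$, and all remainders are uniform in $f$. We have $f'\Lambda f\geq\lambda_K(\Lambda)$. Thus \eqref{eq:I}, \eqref{eq:edgelow}, and \eqref{eq:edgeup} with $u_j=w_j$ give
\[
b(f)\{\gamma/s-(\ell-1)\mathcal J(s)\}\leq o_{\PP}(1).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:kappa}, $\mathcal J(s)\leq(1+\sqrt{a_2\gamma})/a_1$. The condition on $\ell$ then gives $(\ell-1)\mathcal J(s)\leq\gamma<\gamma/s$. Hence $b(f)\pto0$, which proves (a).

Fix a small $\delta>0$, let $m=2\lfloor\delta n/2\rfloor$, and apply \eqref{eq:edgeup} with $u_j=w_j+t1_{\{j\leq m\}}$ for $t=\delta$ and $t=-\delta$. Subtracting \eqref{eq:edgelow} and using $b(f)\pto0$, we obtain
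\[
\frac tn\sum_{j\leq m}(Z_j'\phi)^2\leq\frac tn\sum_{j\leq m}\frac1{(1-sw_j)(1-sw_j-st)}+o_{\PP}(1).
\]
By \eqref{eq:w}, each fraction in the last sum is $\kappa(\gamma)+O(\delta)$. The two signs of $t$ therefore give
\[
\Big\|m^{-1}\sum_{j\leq m}y_jy_j'-\kappa(\gamma)I_K\Big\|\leq C\delta+o_{\PP}(1).
\]
By a diagonal argument, (b) holds if $\delta=\delta_T\to0$ slowly enough. We may also require $\delta_T^2n\to\infty$. The two terms in (c) are then $O(\delta_T^{1/2})$ and $O(1/(\delta_T^2n))$, so (c) holds.

It remains to prove (d). Let $i\leq m<j$, and let $\widetilde F$ be defined like $F$ but with $w_i$ and $w_j$ interchanged. Each of $F$ and $\widetilde F$ maximizes its own weighted sum of squared scores over the same set of matrices. Adding the two optimality inequalities gives
\[
(w_i-w_j)(|F'Z_i|^2-|F'Z_j|^2)\geq(w_i-w_j)(|\widetilde F'Z_i|^2-|\widetilde F'Z_j|^2).
\]
By exchangeability the two sides have opposite expectations. Hence $\E|y_j|^2\leq\E|y_i|^2$ if $w_i>w_j$, and equality holds by symmetry if $w_i=w_j$. Averaging over $i\leq m$ and using (F1) gives $\E|y_j|^2\leq C(1+p/m)$, which is $o(m)$ by (c). \qed

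\subsection{Proof of Theorem~\ref{thm:vr}}

Let $\eta$ and $z$ be the matrices with rows $\eta_t'$ and $z_t'$, so that $X=(Y,zA_S')$ with $Y=TV\eta A_N'$. Let $Q_Y$ be the projection on $\ran Y$, with $Q_Y=0$ if $d=0$. By Assumption~\ref{as:dgp}(ii), the covariance function of the Gaussian process $T^{-1/2}\sum_{s\leq Tr}\eta_s$ differs from that of $B_d$ by $O(T^{-1}\log T)$. Assumption~\ref{as:dgp}(i) gives tightness. Hence this process converges weakly to $B_d$. It follows that $\sigma_d(V\eta)^{-1}=O_{\PP}(1)$ and that $\sigma_j(VQ_Y)^{-2}$, $j\leq d$, have the joint limit in \eqref{eq:limit}. By \eqref{eq:sv} and Weyl's inequality, it suffices to show that
\begin{equation}\label{eq:goal}
\|V(Q-Q_Y)\|\pto0 .
\end{equation}

\medskip\noindent\emph{Step 1: The trends are retained.}
For $d\geq1$,
\[
\|(I-Q)Y\|\leq\|(I-Q)X\|=\sigma_{K+1}(X)\leq\|zA_S'\|_{\HS},
\]
because $Y$ has rank $d\leq K$. Moreover, $\E\|zA_S'\|_{\HS}^2\leq MT\|A_S\|_{\HS}^2$ and $\sigma_d(Y)\geq T\sigma_d(V\eta)/\|A_N^{-1}\|$. Assumption~\ref{as:dgp}(iii) thus gives
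\begin{equation}\label{eq:retain}
\|(I-Q)Q_Y\|=O_{\PP}(T^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: Two spaces of smooth vectors.}
For $a\in\R^T$, let $\mathcal R(a)=(2\pi)^{-1}\int_{-\pi}^\pi|\omega|^{2\beta}|\hat a|^2$. This is at most $C$ times the sum of squared $\beta$th differences of $a$, extended by zero.

Fix an orthonormal basis $\{\varphi_j\}$ of $L^2[0,1]$ consisting of smooth functions with compact support in $(0,1)$. Let $\mathcal U_J$ be the span of the vectors $(\varphi_j(t/T))_{t\leq T}$, $j\leq J$, and let $\Pi_J$ be the projection on it. For large $T$, every unit vector $u\in\mathcal U_J$ has $\mathcal R(u)\leq C_JT^{-2\beta}$. Since integration is a Hilbert--Schmidt operator on $L^2[0,1]$, Riemann sums give
\begin{equation}\label{eq:approx}
\lim_{J\to\infty}\limsup_{T\to\infty}\big\{\|V(I-\Pi_J)\|_{\HS}+\|(I-\Pi_J)V\|_{\HS}\big\}=0 .
\end{equation}

Next, put $\Delta_T=K^{2\beta-1}p/T^{2\beta}$ and $m=\lceil K\Delta_T^{-1/(4\beta)}\rceil$. Since $K\leq d+p$, we have $(K/T)^{2\beta}\leq(1+d)\Delta_T$. Hence
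\begin{equation}\label{eq:m}
K/m\to0,\qquad m/T\to0,\qquad pm^{2\beta-1}/T^{2\beta}\to0 .
\end{equation}
Take $m$ disjoint blocks of $\lfloor T/m\rfloor$ consecutive dates. On each block, sample a rescaled copy of $\varphi_1$ and normalize it. This yields $m$ orthonormal vectors, each with $\mathcal R\leq C(m/T)^{2\beta}$. Let $\mathcal B$ be their span and $\Pi_{\mathcal B}$ the projection on it.

\medskip\noindent\emph{Step 3: The information in a rotation.}
Stack $(\eta_t,z_t)_{t\leq T}$ in a vector $\xi$ with variance $\Sigma$, so that $M^{-1}I\leq\Sigma\leq MI$. Arrange the $z$-coordinates of $\Sigma^{-1}\xi$ in a $T\times p$ matrix $G$, and put $S=Gz'-zG'$. For nonrandom unit vectors $u,w$, let $\Omega=uw'-wu'$ and let $\widetilde\Omega$ be the antisymmetric map $(\eta,z)\mapsto(0,\Omega z)$. Then $u'Sw=\xi'\Sigma^{-1}\widetilde\Omega\xi$. This Gaussian quadratic form has mean $\tr\widetilde\Omega=0$ and variance
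\[
\tfrac12\|\Sigma^{-1/2}(\widetilde\Omega\Sigma-\Sigma\widetilde\Omega)\Sigma^{-1/2}\|_{\HS}^2\leq2M^2\|(\Sigma-I)\widetilde\Omega\|_{\HS}^2 .
\]
Let $P_z$ be the coordinate projection of $\R^{d+p}$ on $\R^p$, so that $\widetilde\Omega=\Omega\otimes P_z$. The matrix $\Sigma-I$ is a compression of the multiplication operator $\f-I$. For a unit vector $a$, Parseval's identity and Assumption~\ref{as:dgp} therefore give
\[
\|(\Sigma-I)(a\otimes P_z)\|_{\HS}^2\leq\frac1{2\pi}\int_{-\pi}^\pi|\hat a|^2\big(\|\f_{zz}-I\|_{\HS}^2+\|\f_{\eta z}\|_{\HS}^2\big)\leq M^2\{p\mathcal R(a)+d\}.
\]
Thus $\E(u'Sw)^2\leq C\{p\mathcal R(u)+p\mathcal R(w)+d\}$. Summing over orthonormal bases of $\mathcal U_J$ and $\mathcal B$, we obtain
\begin{equation}\label{eq:info}
\E\|\Pi_JS\Pi_{\mathcal B}\|_{\HS}^2\leq C_Jm\{p(m/T)^{2\beta}+d\}.
\end{equation}

\medskip\noindent\emph{Step 4: Smooth directions orthogonal to the trends are not retained.}
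Now let $u$ and $w$ be $\eta$-measurable unit vectors orthogonal to $\ran Y$, and let $\Omega=uw'-wu'$. Replacing $z$ by $e^{r\Omega}z$ replaces $X$ by $e^{r\Omega}X$, since $\Omega Y=0$. It therefore replaces $Q$ by $e^{r\Omega}Qe^{-r\Omega}$. Let $\mathsf p$ be the joint density of $(\eta,z)$. A change of variables in $z$, for fixed $\eta$, gives
\[
\E[u'e^{r\Omega}Qe^{-r\Omega}w\mid\eta]=\E\Big[u'Qw\,\frac{\mathsf p(\eta,e^{-r\Omega}z)}{\mathsf p(\eta,z)}\,\Big|\,\eta\Big].
\]
Both sides may be differentiated at $r=0$, because $Q$ is bounded and the conditional law is Gaussian. Taking expectations afterwards, we find
\begin{equation}\label{eq:ward}
\E[w'Qw-u'Qu]=\E[(u'Qw)(u'Sw)].
\end{equation}

Take $u\in\mathcal U_J\cap(\ran Y)^\perp$ and put $q=\E[u'Qu]=\E|Qu|^2$. Sum \eqref{eq:ward} over $m-d$ orthonormal $\eta$-measurable vectors $w\in\mathcal B\cap(\ran Y)^\perp$. We have $\sum_ww'Qw\leq K$, $\sum_w(u'Qw)^2\leq|Qu|^2$, and $\sum_w(u'Sw)^2\leq\|\Pi_JS\Pi_{\mathcal B}\|_{\HS}^2$. By the Cauchy--Schwarz inequality and \eqref{eq:info},
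\[
(m-d)q\leq K+\big[C_Jqm\{p(m/T)^{2\beta}+d\}\big]^{1/2}.
\]
Solving for $q$ and using \eqref{eq:m} yields
\[
q\leq C_J\Big(\frac{K+d}m+\frac{pm^{2\beta-1}}{T^{2\beta}}\Big)\to0 .
\]
Let $\Pi^\circ$ be the projection on $\mathcal U_J\cap(\ran Y)^\perp$. Summing over an orthonormal basis of this space shows that $\|Q\Pi^\circ\|\pto0$ for fixed $J$.

\medskip\noindent\emph{Step 5: Conclusion.}
Let $\epsilon_J=\|(I-\Pi_J)Q_Y\|$. For $d\geq1$, we have $\epsilon_J\leq\|(I-\Pi_J)V\eta\|_{\HS}/\sigma_d(V\eta)$ and $\E\|(I-\Pi_J)V\eta\|_{\HS}^2\leq Md\|(I-\Pi_J)V\|_{\HS}^2$. By \eqref{eq:approx}, $\epsilon_J\pto0$ as $T\to\infty$ and then $J\to\infty$.

Suppose that $\epsilon_J\leq1/2$, and let $x$ be a unit vector in the range of the projection $I-Q_Y-\Pi^\circ$. The orthogonal complement of $\ran\Pi^\circ$ in $\mathcal U_J$ is $\Pi_J\ran Y$, so $\Pi_Jx=\Pi_Ja$ for some $a\in\ran Y$. Since $x'a=0$,
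\[
|\Pi_Jx|^2=-x'(I-\Pi_J)a\leq\epsilon_J|a|\leq2\epsilon_J|\Pi_Jx| .
\]
Thus $\|V(I-Q_Y-\Pi^\circ)\|\leq\|V(I-\Pi_J)\|+2\epsilon_J$. Finally,
\[
V(Q-Q_Y)=VQ_Y(Q-I)+V\Pi^\circ Q+V(I-Q_Y-\Pi^\circ)Q .
\]
The first term is negligible by \eqref{eq:retain} and the second by Step~4. The third is negligible as $T\to\infty$ and then $J\to\infty$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:ma}}

Put $a=\theta/(1+\theta)^2$ and $\Delta_T=K^3p/T^4$. The $p$ columns $z^{(i)}$ of $z$ are iid $N(0,I-H)$ with $H=a\mathcal L$. Let $\varrho_j$ be the eigenvalue of $H$ at $e_j$. We have
\[
XX'=\frac1p\sum_{i\leq p}z^{(i)}z^{(i)\prime}+\frac{\ell-1}p\sum_{i\leq K}z^{(i)}z^{(i)\prime},
\]
and $Q$ is the projection on the eigenvectors of $\widehat H=I-XX'$ with the $K$ smallest eigenvalues. For a constant $\lambda\geq1$, let
\[
m=\lambda K,\qquad\delta=a(m/T)^2,\qquad\varepsilon=\|(H+\delta I)^{-1/2}(\widehat H-H)(H+\delta I)^{-1/2}\| .
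\]
By the definition of $\varepsilon$,
\begin{equation}\label{eq:form}
(1-\varepsilon)(H+\delta I)\leq\widehat H+\delta I\leq(1+\varepsilon)(H+\delta I).
\end{equation}
The variance of $(H+\delta I)^{-1/2}z^{(i)}$ has norm at most $CT^2/m^2$ and trace at most $CT^2\sum_j(j^2+m^2)^{-1}\leq CT^2/m$. Apply (F2) to each of the two sums in $XX'$. Using $K\leq m$ and $K\leq T$, we get
\begin{equation}\label{eq:eps}
\E\varepsilon\leq C\Big\{\Big(\frac{T^4}{m^3p}\Big)^{1/2}+\frac{T^2}{mp}\Big\}\leq C\big\{(\lambda^3\Delta_T)^{-1/2}+(\lambda\Delta_T)^{-1}\big\},
\end{equation}
where $C$ does not depend on $\lambda$.

\medskip\noindent\emph{Part (i).}
By \eqref{eq:eps}, we can fix $\lambda$ so that $\PP(\varepsilon\leq1/2)\geq1/2$ for all large $T$. On this event, \eqref{eq:form} gives
\[
\sum_j\varrho_j\,e_j'Qe_j=\tr(QH)\leq2\tr\{Q(\widehat H+\delta I)\}\leq3K(\varrho_K+\delta)\leq CK\delta .
\]
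Since $\varrho_j\geq\delta(j/m)^2$ and $\tr Q=K$, there is a constant $C'$ such that $\sum_{j\leq C'm}e_j'Qe_j\geq K/2$ on the same event. In the basis $\{e_j\}$, the matrix $X$ has the form required by Lemma~\ref{lem:mono}, with strictly decreasing row variances $(1-\varrho_j)/p$. Hence
\[
\E[e_1'Qe_1]\geq\frac{K/4}{C'm}=\frac1{4C'\lambda}=:2c_0 .
\]
As $e_1'Qe_1\leq1$, it follows that $\PP(e_1'Qe_1\geq c_0)\geq c_0$. The vector $x=(V')^{-1}e_1$ has entries $T\{e_1(t)-e_1(t+1)\}$, where $e_1(T+1)=0$, so $|x|^2\leq T^2e_1'\mathcal Le_1\leq\pi^2$. Therefore $\sigma_1(VQ)\geq|QV'x|/|x|\geq|Qe_1|/\pi$. By \eqref{eq:sv}, $\PP(\mu_1\leq\pi^2/c_0)\geq c_0$.

\medskip\noindent\emph{Parts (ii) and (iii).}
Take $\lambda=1$, so that $\varepsilon\pto0$. We first show that $|(I-Q)e_j|\pto0$ for each fixed $j\leq K$. This is trivial if $K=T$, so suppose that $K<T$. Let $N=\delta(H+\delta I)^{-1}$ and $\widehat N=\delta(\widehat H+\delta I)^{-1}$. When $\varepsilon<1$, \eqref{eq:form} gives $\|\widehat N-N\|\leq\varepsilon':=\varepsilon/(1-\varepsilon)$, and $Q$ projects on the $K$ leading eigenvectors of $\widehat N$. The eigenvalue of $N$ at $e_j$ is $n_j=\delta/(\varrho_j+\delta)$. Thus $|(\widehat N-n_jI)e_j|\leq\varepsilon'$, while the eigenvalues of $\widehat N$ on $\ran(I-Q)$ are at most $n_{K+1}+\varepsilon'$. Hence
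\[
(n_j-n_{K+1}-\varepsilon')\,|(I-Q)e_j|\leq\varepsilon' .
\]
If $K$ is fixed, then $n_i\to K^2/(K^2+\pi^2i^2)$ for each $i$. If $K\to\infty$, then $n_j\to1$ and $n_{K+1}\leq1/2$. In both cases $n_j-n_{K+1}$ is bounded away from zero, and the claim follows.

If $K$ is fixed, then $\|Q-\sum_{j\leq K}e_je_j'\|\pto0$, since both projections have rank $K$. Part (ii) follows from \eqref{eq:sv} and
\[
e_i'V'Ve_j\to\frac2{\pi^2ij}\int_0^1(1-\cos\pi ir)(1-\cos\pi jr)\,dr=\frac{2+1_{\{i=j\}}}{\pi^2ij}.
\]
If $K\to\infty$, then Lemma~\ref{lem:toep} with $h=1$ gives, for every $J$,
\[
\|V(I-Q)\|\leq CJ^{-1/2}+\sum_{j\leq J}|(I-Q)e_j| .
\]
Hence $\|V(I-Q)\|\pto0$. The singular values of $V$ converge to those of the integration operator on $L^2[0,1]$, which are $1/\{(j-\tfrac12)\pi\}$. This proves part (iii). \qed

\subsection{Proofs of the corollaries}

\emph{Corollary~\ref{cor:inv}.} The trace and the largest eigenvalue of $\int B_KB_K'$ have continuous distributions with support $[0,\infty)$. Sufficiency follows from Theorem~\ref{thm:inv}(i), applied to a sequence of laws that nearly attains the supremum. If $\limsup ph_P/T>0$, then along a subsequence we can choose dimensions $p'\leq p$ with $p'h_P/T\to\gamma$ for some $\gamma>0$. By Theorem~\ref{thm:inv}(ii) and $\kappa(\gamma)>1$, the limiting rejection probability exceeds $\alpha$. If $ph_P/T\to\infty$, then every $\gamma$ is available along the full sequence. Both $\kappa(\gamma)$ and the upper bound on $\ell$ tend to infinity with $\gamma$, which proves the remaining statements.

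\medskip\noindent\emph{Corollary~\ref{cor:vr}.} Combine Theorem~\ref{thm:vr} with Theorem~\ref{thm:ma}(i), the latter applied along a subsequence.

\medskip\noindent\emph{Corollary~\ref{cor:td}.} Part (i) follows directly from \eqref{eq:limit}. For part (ii), Theorem~\ref{thm:ma}(ii) and (iii), applied along subsequences, give $\mu_1\leq\pi^2/3+o_{\PP}(1)$. We show that the critical value for $d_0=1$ exceeds $\pi^2/3$.

The right singular functions of the integration operator are $c_j(r)=\sqrt2\cos\{(j-\tfrac12)\pi r\}$. Let $b_j=\int B_1c_j$. Then
\[
\int B_1^2=\sum_jb_j^2,\qquad\int\bar B_1^2\leq\frac4{\pi^2}\Big(b_1^2+\frac19\sum_{j\geq2}b_j^2\Big).
\]
Hence $\int B_1^2/\int\bar B_1^2>\pi^2/3$ whenever $23b_2^2>9b_1^2$. Direct integration gives
\[
\E b_1^2=\frac8{\pi^2}\Big(\frac32-\frac4\pi\Big)<0.19,\qquad\E b_2^2=\frac8{9\pi^2}\Big(\frac32+\frac4{3\pi}\Big)>0.17 .
\]
The centered Gaussian variables $\sqrt{23}\,b_2\pm3b_1$ are thus positively correlated, so their product is positive with probability greater than $1/2$. For $\alpha\leq1/2$ the critical value therefore exceeds $\pi^2/3$, and $\PP(\widehat d=0)\to0$.

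Finally, by the Courant--Fischer theorem, the $j$th limit in \eqref{eq:limit} is at least $(j-\tfrac12)^2\pi^2$. Equality would require $c_j$ to be a linear combination of the coordinates of $B_d$, which is impossible because $c_j(0)\neq0$. The critical value for $d_0=d_{\max}$ thus strictly exceeds the limit of the statistic given by Theorem~\ref{thm:ma}(iii). Hence $\PP(\widehat d=d_{\max})\to1$ when $K\to\infty$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Anderson, G.~W., A. Guionnet, and O. Zeitouni (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.

Bakry, D., I. Gentil, and M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Breitung, J. (2002). Nonparametric tests for unit roots and cointegration. \emph{Journal of Econometrics} 108, 343--363.

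Bykhovskaya, A. and V. Gorin (2022). Cointegration in large VARs. \emph{Annals of Statistics} 50, 1593--1617.

Chang, Y., C.~S. Kim, and J.~Y. Park (2016). Nonstationarity in time series of state densities. \emph{Journal of Econometrics} 192, 152--167.

Ding, X. (2019). Singular vector distribution of sample covariance matrices. \emph{Advances in Applied Probability} 51, 236--267.

Gao, Z. and R.~S. Tsay (2021). Modeling high-dimensional unit-root time series. \emph{International Journal of Forecasting} 37, 1535--1555.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics} 50, 265--289.

Hamilton, J.~D., X. Ma, and J. Xi (2026). Principal component analysis for a mix of stationary and nonstationary variables. arXiv:2608.23732.

Jirak, M. and M. Wahl (2020). Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proceedings of the American Mathematical Society} 148, 479--494.

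Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.

Kwiatkowski, D., P.~C.~B. Phillips, P. Schmidt, and Y. Shin (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. \emph{Journal of Econometrics} 54, 159--178.

L\"auter, J., E. Glimm, and S. Kropf (1998). Multivariate tests based on left-spherically distributed linear scores. \emph{Annals of Statistics} 26, 1972--1988.

Liu, R. and C. Wang (2026). Asymptotic spectral properties and extreme eigenvalues of sample correlation matrices from nonstationary high-dimensional VAR processes. arXiv:2610.32284.

Lu, Y.~M. and G. Li (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Information and Inference} 9, 507--541.

Meckes, E. (2009). On the approximate normality of eigenfunctions of the Laplacian. \emph{Transactions of the American Mathematical Society} 361, 5377--5399.

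Nielsen, M.~{\O}., W.-K. Seo, and D. Seong (2023a). Inference on the dimension of the nonstationary subspace in functional time series. \emph{Econometric Theory} 39, 443--480.

Nielsen, M.~{\O}., W.-K. Seo, and D. Seong (2023b). Inference on common trends in functional time series. arXiv:2312.00590, revised version.

Novembre, J. and M. Stephens (2008). Interpreting principal component analyses of spatial population genetic variation. \emph{Nature Genetics} 40, 646--649.

Onatski, A. and C. Wang (2018). Alternative asymptotics for cointegration tests in large VARs. \emph{Econometrica} 86, 1465--1478.

Onatski, A. and C. Wang (2021). Spurious factor analysis. \emph{Econometrica} 89, 591--614.

Silverstein, J.~W. and Z.~D. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{Journal of Multivariate Analysis} 54, 175--192.

Silverstein, J.~W. and S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{Journal of Multivariate Analysis} 54, 295--309.

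Thrampoulidis, C., S. Oymak, and B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proceedings of Machine Learning Research} 40, 1683--1709.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

Zhang, R., P. Robinson, and Q. Yao (2019). Identifying cointegration by eigenanalysis. \emph{Journal of the American Statistical Association} 114, 916--927.

\endgroup
\end{document}
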